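# Identification and nonparametric estimation of hitting-time variance under an unknown drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Brownian motion with nonrandom, time-varying drift and variance, observed only through the time and the side of its first exit from a known interval. We prove that the law of this pair determines both the cumulative drift and the cumulative variance, assuming only that they are continuous and that the latter is strictly increasing. Conversely, a law is attained whenever its two sub-distribution functions are continuous and strictly increasing, have sum below one, and satisfy a balance condition. Suppose further that the cumulative drift, as a function of the cumulative variance, has at least four derivatives with a known bound. We then estimate the cumulative variance at rate $\sqrt n$ on compact subintervals of $(0,\infty)$. Under a bandwidth condition, the spot variance estimator satisfies a feasible central limit theorem with the same asymptotic variance as if that function were known.

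**Keywords and phrases:** statistics for stochastic processes, hitting time, inverse problem, unknown drift, dispersive order, nonparametric estimation.

## 1. Introduction

The subject of this paper is the inverse first-hitting time (IFHT) problem, i.e. the recovery of a process from the law of the time at which it reaches a boundary. Potiron (2023) finds the variance of a continuous martingale whose hitting time has a given law. Kikuchi, Li and Potiron (hereafter KLP) estimate this hitting-time variance nonparametrically. In their application, a transaction occurs when the efficient price has moved by one tick in either direction. They name the absence of drift as a main weakness of this model, and leave a nonzero drift aside as a hard case (see their Section 7).

Two-sided hitting times are a standard model of endogenous sampling (see Fukasawa (2010), Robert and Rosenbaum (2011), and Renault, Van der Heijden and Werker (2014)). A drift that is unknown creates an identification problem, since durations can be short either because the variance is high or because the drift is strong. However, the data also record whether each price change is up or down. We show that this sign is enough to separate the two.

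Earlier work on the inverse problem mostly fixes one of the two unknowns. Overbeck and Schmidt (2005) and Vrins and Brigo (2026) fix a latent process and calibrate its clock. In the classical inverse first-passage problem, the clock is fixed and the boundary is unknown (see Anulova (1980), Chen et al. (2011), and Ekström and Janson (2016)). Mercer (2025) finds two free boundaries for an exponential exit time with a given side probability, again with a fixed clock. Fudenberg et al. (2020) identify a constant drift and a symmetric boundary from choices and response times. Newton and Vega Coso (2026) recover time-homogeneous, state-dependent coefficients using many starting points.

The closest results with two time-dependent unknowns concern coefficient problems for parabolic equations (see Ivanchov and Pabyrivska (2002), and Hussein, Lesnic and Ivanchov (2014)). These deal with classical solutions and regular data, and existence is obtained on a short time interval. Here the process starts from a point, identification requires no derivatives, and existence is global.

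Our contribution has four parts. All concern nonrandom coefficients and a known two-sided boundary.

(a) The law of the exit time and side determines any continuous cumulative drift and any continuous, strictly increasing cumulative variance (Theorem 1).

(b) Every law that satisfies the obvious necessary conditions and a balance condition is attained. Where its densities are positive and $C^2$, the solution has a continuous spot drift and a continuous positive spot variance (Theorem 2).

(c) Over a bounded class of smooth drifts, the cumulative variance is Lipschitz in the law for the Kolmogorov distance, on compact intervals away from zero (Theorem 3).

(d) Over this class, we obtain a $\sqrt n$-consistent estimator of the cumulative variance. Under a bandwidth condition, the central limit theorem (CLT) of KLP holds with an unchanged variance formula (Theorem 4).

Several tools are borrowed. Alternating Gaussian convolution with truncation is familiar from Anulova (1980), De Masi et al. (2019), and Klump and Kolb (2023). The preservation of the dispersive order by Gaussian convolution is classical (see Karlin (1968), and Lewis and Thompson (1981)). It also underlies the steepness argument of Kolmogorov, Petrovskii and Piskunov (1937). The new step in (a) is to use this order as a maximum principle for the difference of two clocks. The differentiability proof in (b) glues two boundaries together, in the spirit of Caffarelli, Markowich and Pietschmann (2011). The proof of (c) starts from the classical Volterra equations (see Peskir (2002)).

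Section 2 gives the set-up, Section 3 the estimators and Section 4 the theory. Sections 5 and 6 contain a discussion and the conclusion. In the supplementary material, Section 7 gives explicit cases and Section 8 gives the proofs.

## 2. Set-up: IFHT problem with drift

Let $W$ be a standard Brownian motion and let $g>0$ be a known boundary. A *model* is a pair $(M,V)$ of continuous functions on $\mathbb R^+$ such that $|M(0)|<g$, $V(0)=0$ and $V$ is strictly increasing. It defines the process
$$X_t=M(t)+W_{V(t)}.$$
This covers every continuous process with independent increments, a nonrandom start in $(-g,g)$ and a strictly increasing variance. When $V$ is differentiable, $\sigma_t^2=V'(t)$ is the hitting-time variance.

We define the duration $T=\inf\{t\ge0:|X_t|\ge g\}$ and the sign $S$ of $X_T$. The *exit law* is the pair
$$F_\pm(t)=\mathbb P(T\le t,\ S=\pm).$$
We write $F=F_++F_-$, and $f_\pm$, $f$ for the derivatives when they exist. For an interval $I$, $F_\pm(I)$ is the increment over $I$. The IFHT problem with drift is to find $(M,V)$ given $(F_+,F_-)$.

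It is convenient to write $M=m\circ V$, and we call $m$ the *clock drift*. For a continuous $m$ on $\mathbb R^+$ with $|m(0)|<g$, let $L^m_\pm$ be the exit law of $m(v)+W_v$. Put $L^m=L^m_++L^m_-$, and let $\ell^m_\pm$, $\ell^m$ be the derivatives when they exist. The function $L^m$ is continuous and strictly increasing by Lemma 1. It tends to one because $1-L^m(v)\le 2g/\sqrt{2\pi v}$. Since $F_\pm=L^m_\pm\circ V$, we have
$$V=(L^m)^{-1}\circ F,\qquad \sigma_t^2=\frac{f(t)}{\ell^m\big((L^m)^{-1}(F(t))\big)}.\tag{1}$$

For $m=0$, this is the two-sided version of Equation (4) in KLP. It also shows that every clock drift is compatible with the law of the durations. The signs add the equation
$$F_+=G^m\circ F,\qquad G^m:=L^m_+\circ(L^m)^{-1},\tag{2}$$
in which $V$ no longer appears. We set $(L^m)^{-1}(1)=\infty$, so that $G^m$ is a 1-Lipschitz function on $[0,1]$.

## 3. Estimation

We observe $n$ independent copies $(T_i,S_i)$ of $(T,S)$, and denote the empirical versions of $F_\pm$ and $F$ by $\widehat F_\pm$ and $\widehat F$. We fix $0<T_-<T_+<\infty$, an integer $k\ge4$ and $R>0$. Let $\mathcal M$ be the set of functions $m$ on $\mathbb R^+$ with $m(0)=0$ whose weak derivatives of orders $1,\dots,k$ are bounded by $R$.

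The first step fits Equation (2). We choose $\widehat m\in\mathcal M$ that minimizes, up to $1/n$,
$$Q_n(m)=\sup_{t\le T_+}\big|G^m(\widehat F(t))-\widehat F_+(t)\big|.$$
This criterion depends only on the signs of the observations with $T_i\le T_+$, ordered by duration. There are finitely many such sequences, so a measurable choice exists.

The second step substitutes $\widehat m$ into Equation (1). As in KLP and Watson and Leadbetter (1964), let $\delta_n$ be a delta-sequence, for instance a rescaled kernel. Put $\widehat f_n(t)=n^{-1}\sum_i\delta_n(t-T_i)$ and $\alpha_n=\int\delta_n^2$. We define
$$\widehat V=(L^{\widehat m})^{-1}\circ\widehat F,\qquad \widehat M=\widehat m\circ\widehat V,\qquad \widehat\sigma_t^2=\frac{\widehat f_n(t)}{\ell^{\widehat m}(\widehat V(t))}.$$
The last two estimators are set to zero when $\widehat F(t)\in\{0,1\}$.

## 4. Theory

We begin with identification. In this theorem only, the boundary may be a positive continuous function of time, with $|M(0)|<g(0)$. The first assertion bounds the effect of a misspecified boundary.

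**Theorem 1.** *Suppose that a model $(M,V)$ with boundary $g$ and a model $(\widetilde M,\widetilde V)$ with boundary $\widetilde g$ have the same exit law on $[0,T_+]$. Then*
$$V(t)\le\widetilde V(t)\,\max_{s\le t}\big(g(s)/\widetilde g(s)\big)^2\quad\text{for all }t\le T_+.\tag{3}$$
*If $g=\widetilde g$, then $M=\widetilde M$ and $V=\widetilde V$ on $[0,T_+]$.*

We turn to existence, for which we make two assumptions on the target law.

**Assumption 1.** The functions $F_\pm$ are continuous and strictly increasing on $\mathbb R^+$, with $F_\pm(0)=0$ and $F(t)<1$ for all $t$.

**Assumption 2.**

(i) There are $t_0>0$ and $c_0>0$ such that $F_\pm(I)\ge c_0F(I)$ for all intervals $I\subset[0,t_0]$.

(ii) For each $t>0$, there are $c>0$ and $K\ge1$ such that $F_\pm(I)\ge cF(I)^K$ for all intervals $I\subset[0,t]$.

Assumption 1 is necessary by Lemma 1. Assumption 2 is the balance condition. It holds whenever $\mathbb P(S=+\mid T=t)$ stays away from zero and one on bounded time intervals, and it allows singular laws. Section 7 shows that neither part can be dropped.

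**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) There is exactly one model with exit law $(F_+,F_-)$. It satisfies $M(0)=0$.*

*(ii) If $F_\pm$ have positive $C^2$ densities on an open subinterval of $(0,\infty)$, then $M$ and $V$ are $C^1$ on that interval and $V'>0$ there.*

For the statistical results, we require smoothness of the clock drift.

**Assumption 3.** The model satisfies $M=m\circ V$ for some $m\in\mathcal M$.

This restricts only the ratio $m'$ of drift to variance, so that $V$ may still be nondifferentiable. The next theorem is a deterministic stability estimate.

**Theorem 3.** *Suppose that Assumption 3 holds. There are $\varepsilon_0>0$ and $C<\infty$, depending only on $g,k,R,V(T_-)$ and $V(T_+)$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\widetilde m\in\mathcal M$ and $\widetilde V:[0,T_+]\to[0,\infty]$ satisfy*
$$|L^{\widetilde m}_\pm(\widetilde V(t))-F_\pm(t)|\le\varepsilon\quad\text{for all }t\le T_+.\tag{4}$$
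*Then, on $[T_-,T_+]$,*
$$|\widetilde V-V|\le C\varepsilon,\qquad|\widetilde m\circ\widetilde V-M|\le C\varepsilon^{\frac k{k+1}},\qquad|\ell^{\widetilde m}\circ\widetilde V-\ell^m\circ V|\le C\varepsilon^{\frac{k-1}k}.$$

The CLT at a time $t\in[T_-,T_+]$ needs one more assumption.

**Assumption 4.** The derivative $\sigma_t^2=V'(t)$ exists and is positive. Moreover, $\alpha_n=o(n)$, $n^{1/k}=o(\alpha_n)$ and
$$\sqrt{n/\alpha_n}\,\big(\widehat f_n(t)-f(t)\big)\xrightarrow{\mathcal D}\mathcal N(0,f(t)).$$

The last condition is the usual CLT for an undersmoothed density estimator. It holds if $f$ is $C^2$ near $t$, $\delta_n$ is a rescaled bounded symmetric density with compact support, and $n^{1/5}\ll\alpha_n\ll n$. For $k\ge5$, the condition $n^{1/k}=o(\alpha_n)$ then adds nothing.

**Theorem 4.** *Suppose that Assumption 3 holds. Then*
$$\sup_{[T_-,T_+]}|\widehat V-V|=O_{\mathbb P}(n^{-1/2}),\qquad\sup_{[T_-,T_+]}|\widehat M-M|=O_{\mathbb P}\big(n^{-k/(2k+2)}\big).$$
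*If Assumption 4 also holds, we have the standard and the feasible CLT*
$$\sqrt{\frac n{\alpha_n}}\,(\widehat\sigma_t^2-\sigma_t^2)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\sigma_t^4}{f(t)}\Big),\qquad\sqrt{\frac{n\widehat f_n(t)}{\alpha_n}}\;\frac{\widehat\sigma_t^2-\sigma_t^2}{\widehat\sigma_t^2}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

The variance $\sigma_t^4/f(t)$ is the one in Theorem 1 of KLP, where the drift is known to be zero. It is also the one obtained by using the true $m$ in place of $\widehat m$. The rate $\sqrt n$ cannot be improved, since it is already optimal in the regular scale family $M=0$, $V(t)=\vartheta t$.

## 5. Discussion

Ignoring the drift biases the cumulative variance in a known direction. The inequality of Anderson (1955) gives $L^m\ge L^0$. Hence the driftless value $(L^0)^{-1}\circ F$ is always at least $V$.

The rates in Theorem 4 use the sample only through $\sup_{[0,T_+]}|\widehat F_\pm-F_\pm|=O_{\mathbb P}(n^{-1/2})$. They therefore extend to censored or dependent data whenever such estimators of the exit law are available.

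There are several limits to the results. Assumption 2 is sufficient but not necessary, since models with $M(0)\neq0$ violate part (i). The estimator requires $k$ and $R$. We give no limit law for $\widehat V$, and we do not claim that the rate for $\widehat M$ is optimal. Random volatility and finite-sample performance are not studied.

## 6. Conclusion

With a known two-sided boundary and nonrandom coefficients, durations and signs identify both drift and variance. Every law satisfying Assumptions 1 and 2 arises from exactly one model. Under Assumptions 3 and 4, estimating the drift has no first-order effect on the spot variance estimator.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** 79–96.

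Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* **25** 362–366.

Caffarelli, L. A., Markowich, P. A. and Pietschmann, J.-F. (2011). On a price formation free boundary model by Lasry and Lions. *C. R. Math.* **349** 621–624.

Chen, X., Cheng, L., Chadam, J. and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab.* **21** 1663–1693.

De Masi, A., Ferrari, P. A., Presutti, E. and Soprano-Loto, N. (2019). Hydrodynamics of the N-BBM process. In *Stochastic Dynamics Out of Equilibrium*. Springer.

Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* **26** 3154–3177.

Fudenberg, D., Newey, W., Strack, P. and Strzalecki, T. (2020). Testing the drift-diffusion model. *Proc. Natl. Acad. Sci.* **117** 33141–33148.

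Fukasawa, M. (2010). Central limit theorem for the realized volatility based on tick time sampling. *Finance Stoch.* **14** 209–233.

Hussein, M. S., Lesnic, D. and Ivanchov, M. I. (2014). Simultaneous determination of time-dependent coefficients in the heat equation. *Comput. Math. Appl.* **67** 1065–1091.

Ivanchov, N. I. and Pabyrivska, N. V. (2002). On determination of two time-dependent coefficients in a parabolic equation. *Siberian Math. J.* **43** 323–329.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kikuchi, J. K., Li, C. Y. and Potiron, Y. Nonparametric estimation of hitting-time variance. Manuscript.

Klump, A. and Kolb, M. (2023). Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. *Theory Probab. Appl.* **67** 570–592.

Kolmogorov, A., Petrovskii, I. and Piskunov, N. (1937). Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique. *Bull. Univ. État Moscou A* **1** 1–25.

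Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* **18** 76–90.

Mercer, J. (2025). Two-sided free boundary problems arising from branching-selection particle systems. arXiv:2510.12701.

Newton, T. and Vega Coso, J. A. (2026). From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions. arXiv:2612.37289.

Overbeck, L. and Schmidt, W. (2005). Modeling default dependence with threshold models. *J. Derivatives* **12** 10–19.

Peskir, G. (2002). On integral equations arising in the first-passage problem for Brownian motion. *J. Integral Equations Appl.* **14** 397–423.

Potiron, Y. (2023). First passage time and inverse problem for continuous local martingales. Working paper.

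Renault, E., Van der Heijden, T. and Werker, B. J. (2014). The dynamic mixed hitting-time model for multiple transaction prices and times. *J. Econometrics* **180** 233–250.

Robert, C. Y. and Rosenbaum, M. (2011). A new approach for the dynamics of ultra-high-frequency data: the model with uncertainty zones. *J. Financ. Econometrics* **9** 344–366.

Vrins, F. and Brigo, D. (2026). Exact calibration of structural models via time-change. arXiv:2609.12666.

Watson, G. S. and Leadbetter, M. R. (1964). Hazard analysis II. *Sankhyā A* **26** 101–116.

Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc.* **28** 738–768.

---

**SUPPLEMENTARY MATERIAL**

## 7. Parametric case and counterexamples

### 7.1. Sign independent of the duration

For $m(v)=\vartheta v$, Girsanov's theorem gives $\ell^m_\pm(v)=e^{\pm\vartheta g-\vartheta^2v/2}\ell^0_\pm(v)$. Thus $G^m(x)=px$ with $p/(1-p)=e^{2\vartheta g}$. By Equations (1) and (2) and Theorem 1, a model satisfies $F_+=pF$ if and only if
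$$M=\frac1{2g}\log\Big(\frac p{1-p}\Big)V.$$
In particular, $M=0$ if and only if $F_+=F_-$.

### 7.2. Laws with no solution

For any model, Schilder's theorem gives $V(t)\log F_\pm(t)\to-(g\mp M(0))^2/2$ as $t\to0$. Hence $\log F_+/\log F_-$ converges. Take $F_+(t)=t$ and $F_-(t)=t^{2+\frac12\sin\log\log(1/t)}$ near zero, continued with positive continuous densities and $F<1$. This law satisfies Assumptions 1 and 2(ii), but has no solution.

Next, let $m$ be continuous on $[0,1)$, vanish on $[0,1/2]$, and oscillate between $0$ and $g/2$ as $v\uparrow1$. The functions $L^m_\pm$ extend continuously to $v=1$. Their sum stays below one, because paths with $\max_{[0,1]}|W|<g/2$ survive. Continue them to a pair satisfying Assumption 1. Assumption 2(i) holds, but by Theorem 1 any solution would have $M=m$ on $[0,1)$, so it could not be continuous.

## 8. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function.

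### 8.1. Identification

A *corridor* is a pair $a<b$ of continuous functions on an interval $[0,\bar v]$ with $a(0)<0<b(0)$. Let $\tau$ be the exit time of $W$. Let $L_-(v)$ and $L_+(v)$ be the probabilities of exit by time $v$ through $a$ and $b$, and let $L=L_-+L_+$. Put
$$U_v(y)=L_-(v)+\mathbb P(\tau>v,\ W_v\le y).$$
A model corresponds to the corridor $(-g-M,\,g-M)\circ V^{-1}$.

**Lemma 1.** *(i) The functions $L_\pm$ are continuous and strictly increasing, and $L<1$. For $v>0$, $U_v$ is continuous. It equals $L_-(v)$ on $(-\infty,a(v)]$, equals $1-L_+(v)$ on $[b(v),\infty)$, and is strictly increasing in between.*

*(ii) Let corridors $(a^n,b^n)$ converge uniformly to $(a,b)$. Let exit be monitored either continuously or on grids whose mesh tends to zero. Then $L^n_\pm\to L_\pm$ uniformly. If $v$ is always a monitoring time, then $U^n_v\to U_v$ pointwise.*

*Proof.* Continuity holds because $W_v$ has no atoms. Strict monotonicity and $L<1$ hold because Wiener measure has full support.

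For $0<r<v$, the variable $\max_{[r,v]}(W-b)$ is the sum of $W_r$ and an independent variable, so it is almost surely nonzero. The same holds for $\min_{[r,v]}(W-a)$. Taking rational $r<\tau<v$, we see that $W$ almost surely goes strictly beyond the boundary immediately after $\tau$. The approximate exit times and sides therefore converge almost surely. The convergence of $L^n_\pm$ is uniform since these functions are monotone and the limits are continuous. □

Consider nondecreasing functions $U:\mathbb R\to[0,1]$. For $q=(q_-,q_+)$ with $q_\pm\ge0$ and $q_-+q_+<1$, define
$$P_vU(y)=\mathbb E\,U(y-W_v),\qquad\Pi_qU=\min\{\max\{U,q_-\},\,1-q_+\}.$$
Given a grid $0=v_0<\dots<v_N=v$, define
$$\bar U_0=\mathbf 1_{[0,\infty)},\qquad\bar U_j=\Pi_{(L_-(v_j),L_+(v_j))}P_{v_j-v_{j-1}}\bar U_{j-1}.\tag{5}$$

**Lemma 2.** *As the mesh tends to zero, $\bar U_N\to U_v$ pointwise. In particular, $L_\pm$ determine the corridor.*

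*Proof.* Let $U^n$ and $L^n_\pm$ correspond to monitoring $(a,b)$ on the grid. Then $P_{v_j-v_{j-1}}U^n_{v_{j-1}}(y)$ is $L^n_-(v_{j-1})$ plus the probability of surviving step $j-1$ with $W_{v_j}\le y$. This function equals $L^n_-(v_j)$ at $a(v_j)$, equals $1-L^n_+(v_j)$ at $b(v_j)$, and equals $U^n_{v_j}$ in between. Thus $U^n$ satisfies (5) exactly, with $L^n_\pm$ in place of $L_\pm$.

In the supremum norm, $P_v$ is a contraction and
$$\|\Pi_qU-\Pi_{q'}U'\|\le\max\{\|U-U'\|,\ |q_--q'_-|,\ |q_+-q_+'|\}.$$
By induction, $\|\bar U_N-U^n_v\|\le\max_\pm\|L^n_\pm-L_\pm\|$, and Lemma 1(ii) gives the convergence. The recursion (5) uses only $L_\pm$, and $U_v$ determines $a(v)$ and $b(v)$ for $v>0$ by Lemma 1(i). Their values at zero follow by continuity. □

We write $U\succeq\widetilde U$ if there are no real numbers $x$ and $y<y'$ such that
$$U(y+x)<\widetilde U(y)\quad\text{and}\quad U(y'+x)>\widetilde U(y').\tag{6}$$
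This is the dispersive order, extended to laws with mass at $\pm\infty$.

**Lemma 3.** *(i) We always have $U\succeq\mathbf 1_{[0,\infty)}$, and the relation is preserved by pointwise limits.*

*(ii) If $U\succeq\widetilde U$, then $P_vU\succeq P_v\widetilde U$.*

*(iii) If $U\succeq\widetilde U$ and $q_\pm\ge\widetilde q_\pm$, then $\Pi_qU\succeq\Pi_{\widetilde q}\widetilde U$.*

*Proof.* (i) For $\widetilde U=\mathbf 1_{[0,\infty)}$, the first inequality in (6) forces $\widetilde U(y')=1$, which excludes the second. Stability under limits holds because the inequalities in (6) are strict.

(ii) Fix $x$ and put $D=U(\cdot+x)-\widetilde U$. If $D$ does not change sign, neither does $P_vD$. Otherwise there is $z_0$ with $D\ge0$ to its left and $D\le0$ to its right. For $y<y'$, the ratio
$$r(z)=\phi\big((y'-z)/\sqrt v\big)\big/\phi\big((y-z)/\sqrt v\big)$$
is increasing, so $D(z)(r(z)-r(z_0))\le0$. Integrating gives $P_vD(y')\le r(z_0)P_vD(y)$, which excludes (6).

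(iii) Suppose that the truncated functions satisfy (6). Then
$$q_-\le\Pi_qU(y+x)<\Pi_{\widetilde q}\widetilde U(y)\le\Pi_{\widetilde q}\widetilde U(y')<\Pi_qU(y'+x)\le1-q_+.$$
The two middle values lie in $(\widetilde q_-,1-\widetilde q_+)$, so they equal $\widetilde U(y)$ and $\widetilde U(y')$. Since $\Pi_qU(y+x)<1-q_+$, we have $U(y+x)\le\Pi_qU(y+x)$. Likewise $U(y'+x)\ge\Pi_qU(y'+x)$. Hence $U$ and $\widetilde U$ satisfy (6), a contradiction. □

The following comparison is the key to identification.

**Proposition 1.** *Consider two corridors, and let $d\ge0$ and $v^*>0$. Suppose that $L_\pm(v+d)\ge\widetilde L_\pm(v)$ for $0\le v\le v^*$, with equality for both signs at $v^*$. Then*
$$(b-a)(v^*+d)\ge(\widetilde b-\widetilde a)(v^*).$$

*Proof.* Run (5) for the first corridor on a grid of $[0,v^*+d]$ that contains $d$. Run it for the second corridor on the grid points of $[d,v^*+d]$ shifted by $-d$. By Lemma 3(i), the first recursion at time $d$ dominates the second at time $0$. By Lemma 3(ii) and (iii), this persists at every later step. Lemma 2 then gives $U_{v^*+d}\succeq\widetilde U_{v^*}$.

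These two functions have the same minimum and the same maximum. If the first interval were shorter than the second, we could translate it strictly inside the second. By Lemma 1(i), its translated endpoints $y<y'$ would then satisfy (6). □

*Proof of Theorem 1.* Fix $t\le T_+$ and $\lambda>\max_{[0,t]}g/\widetilde g$. Suppose that $V(t)>\lambda^2\widetilde V(t)$. Let $d>0$ be the maximum of $V-\lambda^2\widetilde V$ on $[0,t]$, attained at $t^*>0$.

The model $(\lambda\widetilde M,\lambda^2\widetilde V)$ with boundary $\lambda\widetilde g$ also has exit law $F_\pm$. Let $\widetilde L_\pm$ belong to its corridor, and $L_\pm$ to the corridor of $(M,V)$. For $s\le t^*$,
$$\widetilde L_\pm(\lambda^2\widetilde V(s))=F_\pm(s)=L_\pm(V(s))\le L_\pm(\lambda^2\widetilde V(s)+d),$$
with equality at $s=t^*$. Proposition 1 gives $2g(t^*)\ge2\lambda\widetilde g(t^*)$, a contradiction. This proves (3).

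If $g=\widetilde g$, exchanging the two models gives $V=\widetilde V$. Their corridors then have the same exit probabilities, so they coincide by Lemma 2. Hence $M=\widetilde M$. □

### 8.2. Existence

*Proof of Theorem 2(i).* By Theorem 1, solutions on different horizons agree. It is thus enough to construct one on $[0,t^*]$ for each $t^*\ge t_0$. Put $p^*=F(t^*)$. Define $G$ on $[0,p^*]$ by $G\circ F=F_+$, and extend it to $[0,1]$ with slope $1/2$. Both $G(p)$ and $p-G(p)$ are continuous and strictly increasing.

Let $h>0$ and $v_j=jh$. Given numbers $m_0=0,m_1,m_2,\dots$, consider the walk $X_j=m_j+W_{v_j}$. Let $p_j^\pm$ be the probability that it first leaves $(-g,g)$ at step $j$ on side $\pm$. Put $p_j=p_j^++p_j^-$, and let $L_j^\pm$ and $L_j$ be the cumulative sums. We choose $m_j$ recursively so that
$$\Psi(L_j^+,L_j^-)=0,\qquad\Psi(x_+,x_-):=x_+-G(x_++x_-).\tag{7}$$
The function $\Psi$ is strictly increasing in $x_+$ and strictly decreasing in $x_-$. As $m_j$ runs through $\mathbb R$, $p_j^+$ increases continuously from $0$ to $1-L_{j-1}$, and $p_j^-$ decreases from $1-L_{j-1}$ to $0$. So (7) has exactly one solution.

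Let $N$ be the last index with $L_N\le p^*$. Since $1-L_j\le2g/\sqrt{2\pi v_j}$, we have $v_N\le C$. All constants in this proof are independent of $h$. We show that the sequence $(m_j)_{j\le N}$ is uniformly Hölder.

*Step 1: a bound near zero.* Define $\theta$ by $e^{2\theta g}=1/c_0$. Choose $\underline v>0$ such that $\theta\underline v\le g/4$ and
$$\mathbb P\Big(\max_{[0,\underline v]}|W|\ge g/4\Big)\le\min\{F(t_0),(1-p^*)/4\}.$$
We claim that $|m_j|\le\theta v_j$ whenever $v_j\le\underline v$. Assume this for the earlier indices, and try the value $m_j=\theta v_j$. Then $L_j\le F(t_0)$.

Put $s_l=\theta v_l-m_l\ge0$. Let $u^s$ be the density of $W_{v_j}$ on the event that $|W_{v_l}-s_l|<g$ for $0<l<j$. By Girsanov's theorem, the density of $X_j$ on survival through step $j-1$ is proportional to $e^{\theta x}u^s(x)$.

Consider the likelihood ratio order, i.e. $u(x')\widetilde u(x)\ge u(x)\widetilde u(x')$ for all $x<x'$. It is preserved when both functions are convolved with a Gaussian density (Karlin (1968)). It is also preserved when $u$ and $\widetilde u$ are multiplied by the indicators of $(s_l-g,s_l+g)$ and $(-s_l-g,-s_l+g)$ respectively. Hence $u^s$ dominates $u^{-s}=u^s(-\,\cdot)$. Taking $x=-x'$ gives $u^s(x')\ge u^s(-x')$ for $x'>0$.

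It follows that $p_j^+\ge e^{2\theta g}p_j^-$. With Assumption 2(i), this gives
$$p_j^+\ge(1-c_0)p_j\ge G(L_j)-G(L_{j-1}).$$
So $\Psi\ge0$ at the trial value, and the solution of (7) is at most $\theta v_j$. The lower bound is symmetric.

*Step 2: a Lipschitz path with a margin.* Take $h\le\underline v/2$, and let $j_0$ be the last index with $v_{j_0}\le\underline v$. Step 1 gives $j_0\le N$. The maximum and the minimum of $X_l$ over $j_0\le l\le N$ are each the sum of $W_{v_{j_0}}$ and an independent variable. Their densities are therefore bounded by $(\pi\underline v)^{-1/2}$. For a small fixed $\eta\in(0,g/4]$, we obtain
$$\mathbb P\big(|X_l|\le g-2\eta\text{ for all }l\le N\big)\ge\tfrac34(1-p^*)-4\eta(\pi\underline v)^{-1/2}\ge\tfrac12(1-p^*).$$

For a small fixed $r>0$, this event must contain a path of $W$ that oscillates by at most $\eta$ on every interval of length $r$ in $[0,v_N+r]$. Interpolate this path linearly between the multiples of $r$. This gives a function $\gamma_0$ with
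$$\gamma_0(0)=0,\qquad|\gamma_0'|\le C,\qquad|m_l+\gamma_0(v_l)|\le g-\eta\ \text{ for }l\le N.\tag{8}$$
Together with Step 1, this yields $|m_l|\le Cv_l$ for all $l\le N$.

*Step 3: the Hölder bound.* Take $K$ from Assumption 2(ii) on $[0,t^*]$. Put
$$\alpha=(32K)^{-1/2}<1/4,\qquad\kappa=2^{-1/\alpha},\qquad\epsilon=\alpha\kappa/2.$$
Let $\Lambda$ be the maximum of $|m_j-m_i|/(v_j-v_i)^\alpha$ over $0\le i<j\le N$, and fix a maximizing pair. By symmetry, we may assume that $A=m_j-m_i>0$. Put $d=v_j-v_i$ and $B=A^2/d$, and note that $A\le Cv_j\le C$. Let
$$I=\{l\le j:\ v_j-v_l<\kappa d\},$$
and let $p^-(I)$ and $p(I)$ be the sums of $p_l^-$ and $p_l$ over $I$.

For $l\in I$, we have $l>i$ and $m_l-m_i\ge A-A\kappa^\alpha=A/2$. A lower exit at step $l$ requires $X_i>-g\ge X_l$, and hence $W_{v_l}-W_{v_i}<-A/2$. Therefore
$$p^-(I)\le e^{-B/8}.\tag{9}$$

We now bound $p(I)$ from below. For $l\le j$ and $x=(v_j-v_l)/d$, comparing $m_l$ with $m_i$ gives
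$$m_l\le m_j-A(1-|1-x|^\alpha).\tag{10}$$
Define $\psi(x)=\min\{\alpha\kappa,\ 1-(x-1)_+^\alpha\}-\epsilon$. Then $\psi(0)=\epsilon$, and
$$\psi(x)+\epsilon\le1-|1-x|^\alpha\quad\text{for }x\ge\kappa.\tag{11}$$
The derivative $\psi'$ vanishes unless $x-1\ge(1-\alpha\kappa)^{1/\alpha}\ge1/2$. Hence
$$\int_0^\infty\psi'^2\le\alpha^2\int_{1/2}^\infty y^{2\alpha-2}dy\le4\alpha^2.$$

On $[0,v_j]$, put $\gamma_1(v)=g-m_j+A\psi((v_j-v)/d)$. It is bounded above by a constant $C_1$. Define
$$\gamma(v)=\max\big\{\gamma_0(v),\ \min\{\gamma_1(v),\,C_1v/v_j\}\big\}.$$
Then $\gamma(0)=0$ and
$$\int_0^{v_j}\gamma'^2\le C+4\alpha^2B+C_1^2/v_j\le4\alpha^2B+CA^{-2}.$$

Suppose that $|W-\gamma|<\xi:=\min\{\eta,\epsilon A\}$ on $[0,v_j]$. For $l<j$ outside $I$, the bound $\gamma\ge\gamma_0$ and (8) give $X_l>-g$. For the same $l$, the bound $\gamma\le\max\{\gamma_0,\gamma_1\}$ with (8), (10) and (11) gives $X_l<g$. Finally $\gamma(v_j)\ge g-m_j+\epsilon A$, so $X_j>g$. The walk thus exits during $I$.

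By the Cameron–Martin formula and the symmetry of the ball, this event has probability at least $e^{-\frac12\int\gamma'^2}\,\mathbb P(\max_{[0,v_j]}|W|<\xi)$. The last factor is at least $ce^{-C/\xi^2}$. Therefore
$$p(I)\ge c\exp(-2\alpha^2B-CA^{-2}).\tag{12}$$

By (7), $p^-(I)$ and $p(I)$ are the increments of $F_-$ and $F$ over one subinterval of $[0,t^*]$. Assumption 2(ii), (9) and (12) give
$$e^{-B/8}\ge c\exp(-B/16-CA^{-2}).$$
Hence $B\le CA^{-2}$, i.e. $A\le Cd^{1/4}$. We conclude that $\Lambda=Ad^{-\alpha}\le C$.

*Step 4: the limit.* If $m_{N+1}\ge m_N$, then
$$p_{N+1}^-\le\mathbb P\big(0<X_N+g\le|W_{v_{N+1}}-W_{v_N}|\big)\le C\sqrt h,$$
because $v_N\ge\underline v/2$. Otherwise the same bound holds for $p^+_{N+1}$. These two numbers are the increments of $p-G(p)$ and $G(p)$ over an interval of length $p_{N+1}$. By strict monotonicity and compactness, $p_{N+1}\to0$ as $h\to0$. Hence $L_N\to p^*$.

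Interpolate $(m_j)_{j\le N}$ linearly and keep it constant after $v_N$. By Step 3, along a subsequence these functions converge uniformly to a continuous $m$ with $m(0)=0$, and $v_N\to v^*$. Lemma 1(ii) and (7) give $L^m_+=G\circ L^m$ on $[0,v^*]$ and $L^m(v^*)=p^*$. Then $V=(L^m)^{-1}\circ F$ and $M=m\circ V$ solve the problem on $[0,t^*]$. □

### 8.3. Differentiability

We use the following theorem of Angenent (1988). Let $\Theta$ solve $\Theta_v=\frac12\Theta_{yy}+c(v,y)\Theta$ on a rectangle, with $c$ bounded and $\Theta\ne0$ on the lateral sides. Then the number of zeros of $\Theta(v,\cdot)$ is finite and nonincreasing, and it drops strictly across any time at which there is a multiple zero.

*Proof of Theorem 2(ii).* Fix $t$ in the interval and put $v_0=V(t)$. We work near $v_0$, on times for which $|b(v)-b(v_0)|<g/4$, where $(a,b)=(-g-m,g-m)$.

Let $u(v,\cdot)$ be the density of $W_v$ on $\{\tau>v\}$. It is bounded, vanishes outside the corridor, and is a smooth solution of the heat equation inside. It is log-concave in $y$, since this holds under discrete monitoring and passes to weak limits. In particular, it is unimodal and positive inside the corridor. Itô's formula gives, in the sense of distributions,
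$$(\partial_v-\tfrac12\partial_y^2)u=-\delta_{b(v)}(dy)\,dL_+(v)-\delta_{a(v)}(dy)\,dL_-(v).$$

We have $dL_+=\rho\,dL_-$ with $\rho=(f_+/f_-)\circ F^{-1}\circ L$. Moreover $d\log\rho=\zeta(L)\,dL$ for a $C^1$ function $\zeta$. For $|y-b(v_0)|<3g/2$, define
$$\Theta(v,y)=u(v,y)-\rho(v)u(v,y-2g).$$
This is positive for $y<b(v)$ and negative for $y>b(v)$. Since $a+2g=b$, the two Dirac masses cancel. With $\Theta^-=\max\{-\Theta,0\}$, we obtain
$$(\partial_v-\tfrac12\partial_y^2)\Theta=-\Theta^-\zeta(L)\,dL.\tag{13}$$

*The density is Lipschitz in $y$.* Let $\chi(y)\ge0$ be smooth, equal to one for $|y-b(v_0)|\le g/2$ and zero for $|y-b(v_0)|\ge g$. Then $\chi\Theta$ satisfies (13) with the extra source $-\chi'\Theta_y-\frac12\chi''\Theta$. This source is supported away from $b$, so it is uniformly Lipschitz in $y$.

For $h>0$, let $D_h(v)=h^{-1}\|(\chi\Theta)(v,\cdot+h)-(\chi\Theta)(v,\cdot)\|_\infty$. Duhamel's formula from a time $v_1<v_0$ gives
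$$D_h(v)\le C(v-v_1)^{-1/2}+C\int_{v_1}^vD_h\,dL,$$
with $C$ independent of $h$. By Fubini's theorem, we can choose $v_1$ so that $(s-v_1)^{-1/2}\mathbf 1_{\{s>v_1\}}$ is $dL$-integrable. Gronwall's lemma then bounds $D_h$ near $v_0$, uniformly in $h$. Hence $u(v,\cdot)$ is Lipschitz on $\mathbb R$, uniformly near $v_0$.

*The function $L$ is Lipschitz.* Let $\beta$ be smooth and convex, with $\beta=0$ on $[0,\epsilon]$ and $\beta'=1$ on $[2\epsilon,\infty)$. Then $\beta(u)$ vanishes near the boundary, so
$$-\frac d{dv}\int\beta(u)\,dy=\frac12\int\beta''(u)u_y^2\,dy.\tag{14}$$
For small $\epsilon$, we have $\int\beta''(u)|u_y|\,dy=1$ on each of the two monotone branches of $u(v,\cdot)$. The right side of (14) is therefore bounded. As $\epsilon\to0$, $\int\beta(u)\,dy\to1-L(v)$, so $L$ is Lipschitz.

*Conclusion.* Equation (13) now has the form $\Theta_v=\frac12\Theta_{yy}+c\Theta$ with $c$ bounded. Interior $L^p$ estimates show that $\Theta$ and $\Theta_y$ are Hölder continuous. Since $\Theta(v,\cdot)$ has exactly one zero at every time, Angenent's theorem gives $\Theta_y(v,b(v))\ne0$. Hence $b$ is Hölder continuous.

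Letting $\epsilon\to0$ in (14) now gives
$$L'(v)=\tfrac12\big(1+1/\rho(v)\big)\,|\Theta_y(v,b(v))|,$$
which is positive and Hölder continuous. The right side of (13) is then Hölder continuous, so $\Theta_v$ is continuous by the interior Schauder estimates. The implicit function theorem gives $b\in C^1$. Thus $V=L^{-1}\circ F$ and $M=g-b\circ V$ are $C^1$, and $V'=f/L'(V)>0$. □

### 8.4. Stability and estimation

Let $\ell_*(v)=g(2\pi v^3)^{-1/2}e^{-g^2/(2v)}$ be the Lévy density.

**Lemma 4.** *Fix $\bar v>0$. Uniformly over $m\in\mathcal M$, the ratios $\ell^m_\pm/\ell_*$ are Lipschitz on $(0,\bar v]$ and bounded above and below by positive constants. Moreover, $\ell^m_\pm$ are uniformly bounded in $C^{k-1}$ on compact subsets of $(0,\infty)$.*

*Proof.* Given that $W$ first hits $g$ at time $v$, the process $g-W$ is a three-dimensional Bessel bridge from $g$ to $0$ (see Williams (1974)). So $(g-W_{sv})_{s\le1}$ has the law of $\Gamma^v_s=|g(1-s)\mathbf e+\sqrt v\,\beta_s|$, where $\mathbf e$ is a unit vector and $\beta$ is a standard three-dimensional Brownian bridge. Girsanov's theorem and an integration by parts give
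$$\frac{\ell^m_+(v)}{\ell_*(v)}=\mathbb E[e^{H_v}\mathbf 1_{A_v}],\qquad A_v=\Big\{\max_s\Gamma^v_s<2g\Big\},$$
$$H_v=gm'(v)-\frac12\int_0^vm'^2-v\int_0^1m''(sv)(g-\Gamma^v_s)\,ds.$$

The maximum of $\Gamma^v$ is convex in $\sqrt v$ and equals $g$ at $v=0$, so $A_v$ decreases with $v$. Taking $m=0$, the method of images gives
$$\mathbb P(A_v)=\sum_{j\in\mathbb Z}(4j+1)e^{-((4j+1)^2-1)g^2/(2v)}.$$
This function is Lipschitz on $(0,\bar v]$ and is at least $\mathbb P(A_{\bar v})>0$. On $A_v$ we have $|H_v|\le C$. For $v<v'$, we have $|H_v-H_{v'}|\le C(1+\max|\beta|)(v'-v)$ on $A_{v'}$. The first assertion follows for $\ell^m_+$, and by symmetry for $\ell^m_-$.

The killed density $u$ of $m(v)+W_v$ solves $u_v=\frac12u_{xx}-m'(v)u_x$ with zero boundary values. It is bounded by $(2\pi v)^{-1/2}$, and $\ell^m_\pm=\mp\frac12u_x(\cdot,\pm g)$. The coefficient $m'$ is bounded in the parabolic Hölder space of order $2k-5/2$. The local Schauder estimates up to the lateral boundary then bound $u$ in the space of order $2k-1/2$ (Ladyzhenskaya, Solonnikov and Ural'tseva (1968), Theorem IV.10.1). This controls $\partial_v^{j}u_x$ for $j\le k-1$. □

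*Proof of Theorem 3.* After a change of time, we may assume that $V(t)=t$ and $[T_-,T_+]=[\underline v,\bar v]$. We write $L_\pm=L^m_\pm$ and $\widetilde L_\pm=L^{\widetilde m}_\pm$, and $\|\cdot\|$ is the supremum norm on $[0,\bar v]$. Define
$$D=\widetilde m-m,\qquad e_\pm=\widetilde L_\pm-L_\pm,\qquad Y_\pm(v)=\int_0^vD\,dL_\pm,$$
$$E=|e_+|+|e_-|+|Y_+|+|Y_-|,\qquad\omega=\|\ell_*(D^2+D'^2)\|.$$
Let $J\varphi(v)=\int_0^v(v-s)^{-1/2}\varphi(s)\,ds$. We will use that $\ell_*(s)\le C\ell_*(r)$ for $s\le r\le\bar v$.

*Step 1: linearization.* Fix $v\le\bar v$ and put
$$z_0=\frac{m(v)-g}{\sqrt v},\qquad z_+(s)=\frac{m(v)-m(s)}{\sqrt{v-s}},\qquad z_-(s)=\frac{m(v)-m(s)-2g}{\sqrt{v-s}}.$$
For $x\ge g$, decompose $\mathbb P(m(v)+W_v\ge x)$ according to the time and side of the first exit. The value and the right derivative at $x=g$ give
$$\Phi(z_0)=\sum_\pm\int_0^v\Phi(z_\pm)\,dL_\pm,\qquad\frac{\phi(z_0)}{\sqrt v}=\sum_\pm\int_0^v\frac{\phi(z_\pm(s))}{\sqrt{v-s}}\,dL_\pm(s).\tag{15}$$

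Subtract the first identity from its analogue for $\widetilde m$, and expand $\Phi(\widetilde z)-\Phi(z)$ to first order. Between $z_0$ and $\widetilde z_0$ we have $|\phi'|\le Cv^{-1/2}e^{-g^2/(2v)}$, so that remainder is at most $C\ell_*(v)D(v)^2$. The remainders under the integrals are at most $C\sup_{[s,v]}D'^2$. By Lemma 4, the total remainder is $O(\omega)$. The terms containing $D(v)$ cancel by the second identity in (15). What is left is
$$\sum_\pm\int_0^v\Phi(\widetilde z_\pm)\,de_\pm=\sum_\pm\int_0^v\frac{\phi(z_\pm(s))}{\sqrt{v-s}}\,dY_\pm(s)+O(\omega).$$

Since $m$ and $\widetilde m$ are Lipschitz, each of the kernels
$$\Phi(\widetilde z_+)-\tfrac12,\qquad\Phi(\widetilde z_-),\qquad\frac{\phi(z_+)-\phi(0)}{\sqrt{v-s}},\qquad\frac{\phi(z_-)}{\sqrt{v-s}}$$
vanishes as $s\uparrow v$ and has an $s$-derivative bounded by $C(v-s)^{-1/2}$. We integrate by parts, and repeat the argument for the reflected process. This gives
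$$\tfrac12e_\pm=\pm Z_\pm+O(\omega+JE),\qquad Z_\pm(v):=\int_0^v\frac{dY_\pm(s)}{\sqrt{2\pi(v-s)}}.\tag{16}$$

*Step 2: elimination of the drift.* By Lemma 4, $w=\ell^m_+/\ell^m$ is Lipschitz and stays away from zero and one. Another integration by parts gives
$$(1-w(v))Z_+(v)-w(v)Z_-(v)=\int_0^v\frac{w(s)-w(v)}{\sqrt{2\pi(v-s)}}\,d(Y_++Y_-)(s)=O(JE(v)).$$
With (16), we obtain $(1-w)e_++we_-=O(\omega+JE)$.

By (4), $e_\pm(v)$ is within $\varepsilon$ of $\widetilde L_\pm(v)-\widetilde L_\pm(\widetilde V(v))$. These two differences have the same sign, so they cannot cancel. Hence
$$|e_+|+|e_-|\le C(\varepsilon+\omega+JE).$$
By (16), $Z_\pm$ satisfy the same bound. Abel's identity gives $Y_\pm=\sqrt{2/\pi}\,JZ_\pm$ and $JJE(v)=\pi\int_0^vE\le CJE(v)$. Therefore $E\le C(\varepsilon+\omega+JE)$. Iterating once and applying Gronwall's lemma, we obtain
$$\|E\|\le C(\varepsilon+\omega).\tag{17}$$

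*Step 3: interpolation.* Let $r\in(0,\bar v]$, $0<h\le\bar v/4$ and $j\in\{3,k\}$. Consider $[r,r+h]$ if $r\le\bar v/2$, and $[r-h,r]$ otherwise. On this interval, $\ell^m_+\ge c\ell_*(r)$. Divide it into $2j-1$ equal parts. By the definition of $Y_+$, each part contains a point where $|D|\le C\|E\|/(h\ell_*(r))$.

Alternate parts provide $j$ such points, at least $h/(2j-1)$ apart. Lagrange interpolation of the Taylor polynomial of $D$ at $r$, of degree $j-1$, then yields
$$|D(r)|+h|D'(r)|\le C\Big(\frac{\|E\|}{h\ell_*(r)}+h^j\|D^{(j)}\|\Big).\tag{18}$$

Let $\nu$ be the $C^3$ norm of $D$ on $[0,\bar v]$. We claim that
$$\omega\le C\nu\|E\|.\tag{19}$$
We may assume that $\nu>0$, and then $\|E\|>0$. Define $h$ by $h^4=\|E\|/(\nu\ell_*(r))$. If $h\le\bar v/4$, then (18) with $j=3$ gives $D(r)^2+D'(r)^2\le C\nu\|E\|/\ell_*(r)$. Otherwise $\nu\le C\|E\|/\ell_*(r)$, and the same bound follows from $D^2+D'^2\le2\nu^2$. This proves (19).

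*Step 4: $\nu$ tends to zero uniformly as $\varepsilon\to0$.* Suppose not. There are then sequences $m_n$, $\widetilde m_n$ and $\widetilde V_n$ with $\varepsilon_n\to0$ and $\nu_n\ge c$. Since $k\ge4$, we may assume that $m_n\to m$ and $\widetilde m_n\to\widetilde m$ in $C^3$ on compact sets.

By Lemma 1 and (4), $\widetilde V_n$ converges pointwise to $\widetilde V=(L^{\widetilde m})^{-1}\circ L^m$, and $L^{\widetilde m}_\pm\circ\widetilde V=L^m_\pm$ on $[0,\bar v]$. Theorem 1 gives $\widetilde V(v)=v$ and $\widetilde m=m$ on $[0,\bar v]$. Hence $\nu_n\to0$, a contradiction.

*Step 5: the three bounds.* For small $\varepsilon_0$, Step 4, (17) and (19) give $\|E\|\le C\varepsilon$. With (4), this yields $|L^{\widetilde m}(\widetilde V(v))-L^{\widetilde m}(v)|\le C\varepsilon$. Since $\ell^{\widetilde m}\ge c$ on $[\underline v/2,2\bar v]$, we obtain $|\widetilde V(v)-v|\le C\varepsilon$ on $[\underline v,\bar v]$, after decreasing $\varepsilon_0$ if necessary.

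Next, (18) with $j=k$ and $h=\varepsilon^{1/(k+1)}$ gives $|D|\le C\varepsilon^{k/(k+1)}$ on $[\underline v,\bar v]$. The second bound follows because $\widetilde m$ is Lipschitz.

Finally, $e_\pm$ are $O(\varepsilon)$ and are bounded in $C^k[\underline v,\bar v]$ by Lemma 4. The Landau–Kolmogorov inequality gives $|e_\pm'|\le C\varepsilon^{(k-1)/k}$ there. The third bound follows because $\ell^{\widetilde m}$ is Lipschitz on $[\underline v/2,2\bar v]$. □

*Proof of Theorem 4.* Let $\Delta_n=\max_\pm\sup_t|\widehat F_\pm(t)-F_\pm(t)|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Delta_n=O_{\mathbb P}(n^{-1/2})$. Since $G^m$ is 1-Lipschitz, Equation (2) gives $Q_n(m)\le3\Delta_n$. Hence $Q_n(\widehat m)\le3\Delta_n+1/n$.

By construction,
$$L_+^{\widehat m}\circ\widehat V=G^{\widehat m}\circ\widehat F,\qquad L_-^{\widehat m}\circ\widehat V=\widehat F-G^{\widehat m}\circ\widehat F.$$
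So $(\widehat m,\widehat V)$ satisfies (4) with $\varepsilon=4\Delta_n+1/n$, and Theorem 3 gives the two rates.

Put $\ell=\ell^m(V(t))>0$ and $\widehat\ell=\ell^{\widehat m}(\widehat V(t))$. Theorem 3 also gives $\widehat\ell-\ell=O_{\mathbb P}(n^{-(k-1)/(2k)})$. Since $\sigma_t^2=f(t)/\ell$, we have
$$\sqrt{\frac n{\alpha_n}}\,(\widehat\sigma_t^2-\sigma_t^2)=\frac1{\widehat\ell}\sqrt{\frac n{\alpha_n}}\,\big(\widehat f_n(t)-f(t)\big)+O_{\mathbb P}\Big(\sqrt{n^{1/k}/\alpha_n}\Big).$$
By Assumption 4, the remainder vanishes and the first term converges to $\mathcal N(0,f(t)/\ell^2)=\mathcal N(0,\sigma_t^4/f(t))$. Both $\widehat f_n(t)$ and $\widehat\sigma_t^2$ are consistent, so Slutsky's lemma gives the feasible CLT. □
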